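# A reflection principle for two homogeneous self-dual approaches to linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mizuno and Todd compared interior-point methods for two homogeneous self-dual formulations of a linear program. They showed that potential-reduction methods with opposite parameters and exact line searches generate corresponding iterates, while only certain path-following methods do. We give a short proof. The map between the formulations is a projective involution that fixes the normalized complementarity products and reverses the logarithm of the normalized duality gap, so the correspondence of search directions follows from the chain rule. We also recover the conic extensions, under the same structural conditions and for nonsingular Newton systems.

## 1. Introduction

Ye, Todd, and Mizuno [11] embed a linear program in a self-dual problem and drive its duality gap to zero. Nesterov, Todd, and Ye [7] look instead for a recession direction of a related set, and let the gap grow without bound. Mizuno and Todd [5] connected the two feasible regions by a projective map $\Phi$ and determined which of the standard algorithms are matched by it. Their conclusions are Theorems 1 and 2 of [5]; part of that work is also reported in [4].

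The only proof we know is the one in [5]. It takes a step in the first formulation, applies $\Phi$, substitutes the displacement into the Newton system of the second formulation, and expands. The resulting parameter formula is singular at centering parameter $1/2$, so the calculation is reparametrized for potential-reduction methods. It is carried out again for conic problems.

We replace these calculations by a symmetry. Let $p$ be the vector of complementarity products divided by their mean, and let $\lambda$ be the logarithm of the gap divided by its initial value. Then $\Phi$ acts as the reflection
$$(p,\lambda)\mapsto(p,-\lambda).$$
Neighborhoods and potential functions depend only on $p$ and $\lambda$, and each search direction is specified by the rates at which it changes them. The chain rule therefore gives one lemma, with no exceptional parameter, from which both theorems follow.

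The map $\Phi$ and the two theorems are due to Mizuno and Todd, but we use none of their results. Separating gap from centrality is a familiar device; see Kojima, Megiddo, Noma, and Yoshise [2]. The rate of change of the gap in the homogeneous model goes back to Xu, Hung, and Ye [9]. As explained in [5], Xu and Ye [10] had already converted solutions of the second Newton system into directions for a variant of the first formulation. Bayer and Lagarias [1] used a projective map sending the optimal set to infinity to interpret Karmarkar's algorithm. Our contribution is the reflection argument.

The negative assertions about short-step and largest-step methods are stated informally in [5]. We derive them from an exact criterion, which shows that full Newton steps can correspond in one exceptional situation on the central path.

## 2. The two formulations and an involution

Consider the linear program $\min\{c^Tx: Ax=b,\ x\ge0\}$ and its dual $\max\{b^Ty: A^Ty+s=c,\ s\ge 0\}$, where $A$ is $m\times n$ of rank $m$. With two further scalar variables $\tau$ and $\kappa$, put
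$$N:=n+1,\qquad u:=(x,\tau),\qquad v:=(s,\kappa),\qquad z:=(y,u,v),$$
$$Rz:=(Ax-b\tau,\ \ -A^Ty+c\tau-s,\ \ b^Ty-c^Tx-\kappa).$$
Skew-symmetry gives
$$(y,u)^TRz=-u^Tv\quad\text{for every } z. \tag{1}$$
Fix $z^0$ with $u^0,v^0>0$, and let $r:=Rz^0$ and $h:=(u^0)^Tv^0>0$. By (1), $r\neq0$. The formulations of [11] and [7] are, respectively,

$$(\mathrm{HSDP}_1)\qquad \text{minimize } h\theta\ \text{ subject to }\ Rz=\theta r,\quad r^T(y,u)=-h,\quad u,v\ge0,$$

$$(\mathrm{HSDP}_2)\qquad \text{find a recession direction of }\ \{z: Rz=r,\ u,v\ge0\}.$$

Their equations define the affine spaces
$$L_1:=\{z: Rz\in\mathbf{R}r,\ r^T(y,u)=-h\},\qquad L_2:=\{z:Rz=r\}.$$
Let $T_i$ be the linear space parallel to $L_i$. The strictly feasible set $F_i:=\{z\in L_i:u,v>0\}$ is open in $L_i$.

Define $\theta(z):=u^Tv/h$. By (1),
$$Rz=\theta(z)\,r\ \text{ on } L_1,\qquad r^T(y,u)=-h\,\theta(z)\ \text{ on } L_2. \tag{2}$$
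Thus the variable $\theta$ of $(\mathrm{HSDP}_1)$ equals $\theta(z)$ and need not be recorded. Moreover, (2) shows that the quadratic function $\theta(z)$ is *affine on each of $L_1$ and $L_2$*. For $u,v>0$, set
$$\Phi(z):=z/\theta(z).$$

**Proposition 1.** *We have $\theta\circ\Phi=1/\theta$. The map $\Phi$ is an involution and interchanges $F_1$ and $F_2$.*

**Proof:** Since $\theta$ is homogeneous of degree two, $\theta(\Phi(z))=1/\theta(z)$, and hence $\Phi(\Phi(z))=z$. Dividing the identities (2) by $\theta(z)$ gives $\Phi(F_1)\subseteq F_2$ and $\Phi(F_2)\subseteq F_1$. □

We say that $z_1\in F_1$ and $z_2\in F_2$ *correspond* if $z_2=\Phi(z_1)$.

## 3. Central paths, neighborhoods, and the reflection

Let $e$ be the all-ones vector in $\mathbf{R}^N$. For $u,v>0$, define the following functions of $z$:
$$w:=(u_kv_k)_{k=1}^N,\qquad \mu:=u^Tv/N,\qquad p:=w/\mu,\qquad \lambda:=\ln\theta .$$
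The central paths and their neighborhoods are
$$P_i:=\{z\in F_i:p=e\},\qquad \mathcal N_i(\beta):=\{z\in F_i:\|p-e\|\le\beta\}.$$
Here $0<\beta<1$, and $\|\cdot\|$ is any norm, or the one-sided $\ell_\infty$ norm, the same for both formulations.

**Proposition 2.** *We have*
$$p\circ\Phi=p,\qquad \lambda\circ\Phi=-\lambda. \tag{3}$$
*In particular, $\Phi$ interchanges $P_1$ with $P_2$, and $\mathcal N_1(\beta)$ with $\mathcal N_2(\beta)$.*

**Proof:** Scaling $z$ does not change $p$. The rest follows from Proposition 1. □

## 4. Search directions and path-following methods

Fix corresponding points $z_1$ and $z_2$. Given $d=(d_y,d_u,d_v)\in T_i$, we use a dot for the derivative at $z_i$ along $d$. For example, $\dot w_k=v_k(d_u)_k+u_k(d_v)_k$. The Newton direction $\Delta_i(\gamma)$ with centering parameter $\gamma$ is the vector $d\in T_i$ satisfying
$$\dot w=-w+\gamma\mu e. \tag{4}$$

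For real $\sigma$ and $\rho$, say that $d\in T_i$ has *type* $(\sigma,\rho)$ if
$$\dot p=\sigma(e-p),\qquad \dot\lambda=\rho. \tag{5}$$
This is equivalent to
$$\dot w=(\rho-\sigma)w+\sigma\mu e. \tag{6}$$
Indeed, $w=\mu p$ and $\dot\lambda=\dot\mu/\mu$ give $\dot w=\dot\lambda w+\mu\dot p$, so (5) implies (6). Conversely, averaging the components of (6) gives $\dot\lambda=\rho$, and the same identity then gives $\dot p$.

For completeness we include the standard fact that these systems are nonsingular.

**Lemma 1.** *There is exactly one direction $D_i(\sigma,\rho)\in T_i$ of each type at $z_i$, and it is linear in $(\sigma,\rho)$.*

**Proof:** By (6), it suffices to show that $d\mapsto\dot w$ is a bijection from $T_i$ to $\mathbf{R}^N$. Counting equations gives $\dim T_i\ge N$, so we check injectivity. Since $\theta$ is affine on $L_i$, we have $d_u^Td_v=0$ on $T_i$. If also $\dot w=0$, then $\sum_k(v_k/u_k)(d_u)_k^2=0$, so $d_u=d_v=0$. Then $\dot\theta=0$, and $Rd=0$ (by (2) when $i=1$). Hence $A^Td_y=0$ and $d_y=0$. □

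Comparing (4) with (6), we see that $\Delta_i(\gamma)=D_i(\gamma,\gamma-1)$. Define the *search ray*
$$S_i(\sigma,\rho):=F_i\cap\{z_i+\alpha D_i(\sigma,\rho):\alpha\ge0\},$$
ordered by step size. Both theorems rest on the following lemma.

**Lemma 2.** *Let $\{i,j\}=\{1,2\}$. If $z_i+\alpha D_i(\sigma,\rho)\in F_i$, then $1+\alpha\rho>0$ and*
$$\Phi\bigl(z_i+\alpha D_i(\sigma,\rho)\bigr)=z_j+\frac{\alpha}{1+\alpha\rho}\,D_j(\sigma,-\rho). \tag{7}$$
*Consequently $\Phi$ is an order-preserving bijection from $S_1(\sigma,\rho)$ onto $S_2(\sigma,-\rho)$.*

**Proof:** Let $d:=D_i(\sigma,\rho)$. Since $\theta$ is affine on $L_i$ and $\dot\lambda=\rho$, we have $\theta(z_i+\alpha d)=(1+\alpha\rho)\theta(z_i)$. Thus $1+\alpha\rho>0$ and
$$\Phi(z_i+\alpha d)=z_j+\frac{\alpha}{1+\alpha\rho}\,d',\qquad d':=\frac{d-\rho z_i}{\theta(z_i)}. \tag{8}$$
This holds for all small $\alpha$, so $d'$ lies in $T_j$ and is the derivative of $\Phi$ along $d$. By (3) and the chain rule, $d'$ changes $p$ at the same rate as $d$ does, and $\lambda$ at the opposite rate. As $p(z_j)=p(z_i)$, it has type $(\sigma,-\rho)$, which proves (7).

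Finally, $\alpha/(1+\alpha\rho)$ increases with $\alpha$, and (7) with $i$ and $j$ exchanged supplies the inverse map. □

We now apply Lemma 2 to the four methods considered in [5].

*Predictor-corrector methods.* The predictor takes the longest step that stays in $\mathcal N_i(\beta)$. Its direction is $\Delta_1(0)=D_1(0,-1)$ in the first formulation and $-\Delta_2(0)=D_2(0,1)$ in the second. Since $\Phi$ matches the two rays, their orders, and the neighborhoods, the predicted points correspond. From there the corrector takes a unit step along $\Delta_i(1)=D_i(1,0)$. By (7) with $\rho=0$, the corrected points correspond too.

*Long-step methods.* These take the longest step along $\Delta_i(\gamma_i)$ that stays in $\mathcal N_i(\beta)$. Lemma 2 pairs $\Delta_1(\gamma_1)$ with $D_2(\gamma_1,1-\gamma_1)$. For $\gamma_1\ne1/2$, linearity gives
$$D_2(\gamma_1,1-\gamma_1)=(2\gamma_1-1)\,\Delta_2(\gamma_2),\qquad \gamma_2=\frac{\gamma_1}{2\gamma_1-1}. \tag{9}$$
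If $\gamma_1>1/2$, the factor is positive, so the rays match and the new points correspond. If $\gamma_1<1/2$, the matching ray runs against $\Delta_2(\gamma_2)$.

The other two methods take full steps $z_i^+:=z_i+\Delta_i(\gamma_i)\in F_i$. By Lemma 2 with $\alpha=1$, we have $\gamma_1>0$ and
$$\Phi(z_1^+)=z_2+D_2(1,\,1/\gamma_1-1),\qquad\text{whereas}\qquad z_2^+=z_2+D_2(\gamma_2,\,\gamma_2-1).$$
These two directions coincide exactly when they give the same $\dot\lambda$ and $\dot p$, that is, when $\gamma_2=1/\gamma_1$ and $(\gamma_2-1)(e-p)=0$. So for $\gamma_1\ne1$,
$$z_2^+=\Phi(z_1^+)\iff \gamma_1\gamma_2=1\ \text{ and }\ z_1\in P_1. \tag{10}$$

*Short-step methods.* As in [5], these take full steps with a fixed $\gamma_1=1-\omega/\sqrt n\in(1/2,1)$ and with $\gamma_2$ given by (9). Then $\gamma_1\gamma_2=1+(1-\gamma_1)^2/(2\gamma_1-1)>1$, so the new points do not correspond. The choice $\gamma_2=1+\omega/\sqrt n$ also fails, since then $\gamma_1\gamma_2<1$.

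*Largest-step methods.* These take full steps with the smallest $\gamma_1<1$ and the largest $\gamma_2>1$ for which $z_i^+\in\mathcal N_i(\beta)$. The point $z_1^+$ is not on $P_1$, since otherwise a slightly smaller $\gamma_1$ would be admissible by continuity. By (10), if the first step preserves correspondence, the second destroys it.

We have proved the following theorem.

**Theorem 1.** *Start the methods above from corresponding points, and consider them as long as their iterates are defined and strictly feasible.*

*(a) The predictor-corrector methods generate corresponding iterates. So do the long-step methods with $\gamma_1>1/2$, $\gamma_2=\gamma_1/(2\gamma_1-1)$, and neighborhoods $\mathcal N_1(\beta)$ and $\mathcal N_2(\beta)$.*

*(b) The short-step methods lose correspondence at the first step, and the largest-step methods no later than the second. More generally, full steps from corresponding points with $\gamma_1\neq1$ preserve correspondence if and only if $\gamma_1\gamma_2=1$ and the points are central.* □

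Exact termination is also simultaneous. For $\rho<0$, the half-line from $z_1$ along $d=D_1(\sigma,\rho)$ reaches $\theta=0$ at $z^*:=z_1-d/\rho$. By (8), $D_2(\sigma,-\rho)$ is a positive multiple of $z^*$. Hence $z^*$ is feasible, and so optimal, for $(\mathrm{HSDP}_1)$ exactly when $D_2(\sigma,-\rho)$ is a recession direction for $(\mathrm{HSDP}_2)$.

## 5. Methods of potential reduction

For a real parameter $\eta$, the primal-dual potential function is
$$f_\eta:=(N+\eta)\ln(u^Tv)-\sum_k\ln w_k=\eta\lambda-\sum_k\ln p_k+N\ln N+\eta\ln h .$$
The second expression and (3) give the next proposition at once.

**Proposition 3.** $f_{-\eta}\circ\Phi=f_\eta-2\eta\ln h$. □

In formulation $i$, the potential-reduction method [3, 5] searches along the scaled steepest descent direction for $f_{\eta_i}$. This is the vector $d\in T_i$ with
$$\dot w=e-\frac{N+\eta_i}{u^Tv}\,w .$$
By (6), $\mu d$ has type $(1,-\eta_i/N)$, so the search ray is $S_i(1,-\eta_i/N)$.

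Suppose $\eta_2=-\eta_1$. By Lemma 2, $\Phi$ maps the first ray onto the second and preserves their order. By Propositions 2 and 3, it preserves membership in the neighborhoods and changes the potential by a constant. It therefore maps the set of minimizers of one line search onto that of the other, with or without a neighborhood constraint. Induction on the iterations gives the second theorem.

**Theorem 2.** *Let $\eta_1+\eta_2=0$. Suppose that each potential-reduction method minimizes its potential $f_{\eta_i}$ along its search ray, either both without further constraints or both within $\mathcal N_i(\beta)$. Let any ties be broken in the same way, for example by taking the shortest step. If the starting points correspond, then each later iterate exists for one method exactly when it exists for the other, and the two correspond.* □

## 6. Extensions to conic problems

Now let $x$ and $s$ range over a proper cone $K$ and its dual, and let $B$ and $B_*$ be conjugate logarithmically homogeneous barriers with parameter $\nu$. Read $u^Tv$ as $\langle s,x\rangle+\tau\kappa$, read positivity as membership in the interior, and put $N:=\nu+1$. Section 2 is unchanged, as are the definitions of $\mu$ and $\lambda$. The Newton equations become
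$$\mathcal E d_x+\mathcal F d_s=r_A+\gamma\mu r_C,\qquad \kappa d_\tau+\tau d_\kappa=-\tau\kappa+\gamma\mu,\qquad d\in T_i,$$
where the operators $\mathcal E,\mathcal F$ and the vectors $r_A,r_C$ depend on $(x,s)$.

We assume that these systems are nonsingular at the iterates, so that the methods are defined. We also impose the conditions of [5, Section 6]:

(i) some $q$ satisfies $\mathcal E^*q=s$, $\mathcal F^*q=x$, $\langle q,r_A\rangle=-\langle s,x\rangle$, and $\langle q,r_C\rangle=\nu$;

(ii) $\mathcal Ex=\mathcal Fs=-r_A$;

(iii) for some real $\pi$, the quantities $\mathcal E,\mathcal F,r_A,r_C$ are positively homogeneous in $(x,s)$ of degrees $\pi,\pi,\pi+1,\pi-1$.

(The homogeneity of $\mathcal F$ is used in [5], although it is not displayed there.) Put
$$Jd:=(\mathcal Ed_x+\mathcal Fd_s,\ \kappa d_\tau+\tau d_\kappa),\qquad w:=(-r_A,\tau\kappa),\qquad e:=(r_C,1).$$
Following (6), say that $d\in T_i$ has type $(\sigma,\rho)$ if
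$$Jd=(\rho-\sigma)w+\sigma\mu e. \tag{11}$$
Nonsingularity replaces Lemma 1, and again $\Delta_i(\gamma)=D_i(\gamma,\gamma-1)$.

**Proposition 4.** *Lemma 2 remains valid under these assumptions.*

**Proof:** Pairing (11) with $(q,1)$ and using (i) gives $\dot\lambda=\rho$. Hence (8) holds as before, with $d'\in T_j$. By (ii), $Jz_i=2w$, so
$$J(d-\rho z_i)=(-\rho-\sigma)w+\sigma\mu e .$$
By (iii), this equation is preserved when the base point $z_i$ and the vector $d-\rho z_i$ are both divided by $\theta(z_i)$. Thus $d'$ has type $(\sigma,-\rho)$ at $z_j$. □

Call $z$ central if $w=\mu e$; by (iii), this property is invariant under positive scaling. Criterion (10) follows as before, by comparing first $\dot\lambda$ and then $Jd$. Define $\mathcal N_i(\beta):=\{z\in F_i:\delta(z)\le\beta\}$, where $\delta$ is any continuous proximity measure that is invariant under positive scaling and vanishes at central points. These neighborhoods are interchanged by $\Phi$.

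The potential-reduction methods search along $D_i(1,-\eta_i/N)$, using
$$f_\eta:=(N+\eta)\ln(u^Tv)+B(x)+B_*(s)-\ln(\tau\kappa)=f_0+\eta(\lambda+\ln h).$$
Since $f_0$ is invariant under positive scaling, Proposition 3 holds too. The arguments for the two theorems used nothing else.

**Corollary 1.** *Assume (i)–(iii) and nonsingularity of the Newton systems. With these neighborhoods and potentials, Theorems 1 and 2 hold for conic problems.* □

**Corollary 2.** *Conditions (i)–(iii) hold for the Nesterov–Todd direction on a self-scaled cone. In semidefinite programming, they hold for every Monteiro–Zhang direction whose scaling matrix is positively homogeneous in $(x,s)$. In both cases $w=\mu e$ describes the usual central path.*

**Proof:** The Nesterov–Todd direction [6] has $\mathcal E=B''(a)$, where $a$ is the unique interior point with $B''(a)x=s$, together with $\mathcal F=I$, $r_A=-s$, and $r_C=-B'(x)$. Scaling $(x,s)$ leaves $a$ unchanged, $B'$ has degree $-1$, and $\langle -B'(x),x\rangle=\nu$. So (i)–(iii) hold with $q=x$ and $\pi=0$. Centrality reads $s=-\mu B'(x)$, $\tau\kappa=\mu$.

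A Monteiro–Zhang direction (see [8]) is given by a positive definite matrix $M=M(x,s)$ through
$$\mathcal Ed=\tfrac12(Mds+sdM),\quad \mathcal Fd=\tfrac12(Mxd+dxM),\quad r_A=-\tfrac12(Mxs+sxM),\quad r_C=M .$$
Condition (i) holds with $q=M^{-1}$ by cyclicity of the trace, and (ii) is immediate. If $M$ has degree $k$, then (iii) holds with $\pi=k+1$. The equation $-r_A=\mu r_C$ says that $M^{1/2}xsM^{-1/2}-\mu I$ is skew-symmetric. This matrix has real eigenvalues, so it is skew-symmetric exactly when it vanishes, that is, when $xs=\mu I$. □

Corollary 2 covers all the semidefinite directions treated in [5]. The degree is $k=0$ for the Alizadeh–Haeberly–Overton, Nesterov–Todd, and Gu–Toh directions, and $k=1$ and $k=-1$ for the HRVW/KSH/M direction and its dual. As in [5], the last two are understood to be defined by the Newton equations displayed above.
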